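\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\newcommand{\BR}{\underline{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Division-free matrix multiplication\\ in minimal memory has exponent $5/2$}
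\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of replacing two $n\times n$ matrices by their
product when no separate space is reserved for the result. Our
algorithms and lower bounds concern division-free straight-line
programs, with a multiply-add instruction, that compute the product as
a polynomial identity over an arbitrary field. The least possible memory
is exactly $2n^2+n-1$ cells. In this memory, $\Theta(n^{5/2})$
operations are necessary and sufficient if both inputs may be destroyed,
and $\Theta(n^3)$ if one of them must be restored. With $s\leq n^2$
cells besides the inputs, the two problems require $\Omega(n^3/\sqrt s)$
and $\Omega(n^4/s)$ multiplications. For $s=n^\sigma$ and every
$1\leq\sigma\leq2$, we give their exact exponents in terms of those of
rectangular matrix multiplication. We also show that replacing a matrix
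by its square takes $n^2/2+\GO{n}$ extra cells.
\end{abstract}

\section{Introduction}
Two $n\times n$ matrices can be multiplied in $\GO{n^{\log_2 7}}$
operations by the algorithm of Strassen~\cite{Str69}, most often used in
Winograd's variant~\cite{Win71}. The exponent $\omega$ of the problem is
less than $2.376$ over every field~\cite{CW90}, and was recently shown
to be at most $9/4$ over $\CC$~\cite{OAI26}. Fast algorithms use
temporary blocks, and several schedules reduce their
number~\cite{Dou94,HL96}. Following an idea of Kreczmar~\cite{Kre76},
Boyer, Dumas, Pernet and Zhou~\cite{BDPZ09} removed all the temporaries
from Strassen-Winograd's product $C\gets AB$, at no arithmetic cost, by
overwriting $A$ and $B$. Dumas and Grenet~\cite{DG24} then showed that
any bilinear formula can perform $C\gets C+AB$ without temporaries,
modifying its inputs and restoring them. These algorithms all keep three
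matrices in memory, that is, at least $3n^2$ cells.

If $A$ and $B$ may be destroyed, why allocate $C$ at all? We ask how
much memory is needed in total to turn $(A,B)$ into $AB$, and how fast
this can be done in that memory. Two methods are folklore, see for
instance~\cite{Forum}. One proceeds row by row with a buffer and takes
cubic time. The other factors $B$ and performs two triangular products,
so it needs divisions. Cook et al.~\cite{CGMPS25} overwrite one factor
over small fields, also by means of divisions and with an additional
catalytic memory.

In this paper we answer the question for division-free programs. The
minimal memory is $2n^2+n-1$ cells, and the complexity in this memory is
$\Theta(n^{5/2})$. With $2n^2+s$ cells, $s\leq n^2$, at least
$\Omega(n^3/\sqrt s)$ multiplications are needed. This rises to
$\Omega(n^4/s)$ if $B$ has to be restored, in which case the row by row
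method is optimal up to a constant for $s=\GO{n}$. A stronger form of
these bounds matches our algorithms, up to a factor $n^{o(1)}$, for all
$s=n^\sigma$ with $1\leq\sigma\leq2$. In particular, over $\CC$ and with
both inputs destroyed, the exponent is exactly $3-\sigma/2$ for
$1\leq\sigma\leq3/2$.

To our knowledge, no super-quadratic lower bound was known when the
inputs may be overwritten. The impossibility results of~\cite{BDPZ09}
concern the schedules of one formula. Abrahamson's tradeoff
$T^2S=\Omega(n^6)$~\cite{Abr91} has the same shape as our first bound,
but it assumes read-only inputs and its $S$ counts all the rewritable
memory. Here that memory exceeds $2n^2$, so the tradeoff gives only a
quadratic bound. The distinction matters, because memory that is already
full can serve as workspace for fast matrix
multiplication~\cite{DG24,MSW26}.

We count arithmetic operations and cells holding field elements. As
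in~\cite{BDPZ09}, indices and the call stack are not counted, and
numerical stability is not considered. The lower bounds allow
recomputation, commutativity and intermediate results of any degree.
They do not apply to programs with unrestricted divisions, nor to
programs that are correct only as functions on one finite field.

Section~\ref{sec:model} fixes the model and section~\ref{sec:known}
recalls two known routines. In section~\ref{sec:game} we attach to any
program a sequence of subspaces that records what it has forgotten about
its input. From this we derive the minimal memory in
section~\ref{sec:memory} and the bounds on multiplications in
section~\ref{sec:time}. Section~\ref{sec:algo} gives the matching
algorithm, and table~\ref{tab:summary} collects the resulting
complexities.

\section{Programs and exponents}\label{sec:model}
Let $\F$ be a field. A \emph{program} works on a fixed set of cells,
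each holding a polynomial in the inputs. At the start there is one cell
for each input, and there are $s$ \emph{extra cells} holding $0$. An
instruction overwrites one cell $x$, which may be an input cell, by
\[
x\gets f_0\qquad\text{or}\qquad x\gets f_0+f_1f_2,
\]
where the $f_i$ are affine combinations, over $\F$, of the current
contents of all the cells. Instructions of the second kind are
\emph{products}. At the end, each output polynomial must be the content
of some cell. Over an infinite field, this is the same as being correct
on all inputs. Once unrolled, the schedules
of~\cite{Dou94,HL96,BDPZ09} are programs in this sense.

Our lower bounds count only products. Our upper bounds count all
instructions and use only the \emph{elementary} ones,
\[
x\gets\lambda y+\lambda'z,\qquad x\gets\lambda x+\lambda'yz
\qquad(\lambda,\lambda'\in\F),
\]
where the cells $x,y,z$ need not be distinct. With one more cell, these
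can be split into single additions and multiplications.

We study two problems:
\begin{itemize}
\item the \emph{destructive product} $(A,B)\mapsto AB$, whose outputs
are the entries of $AB$;
\item the \emph{update} $(A,B)\mapsto(AB,B)$, in which $B$ may be
modified but must be present at the end.
\end{itemize}

Let $\ang{m,k,n}$ be the tensor of the product of an $m\times k$ matrix
by a $k\times n$ matrix; we call $(m,k,n)$ its format. We write $R$ for
the rank, and $\BR$ for the border rank over the algebraic closure of
$\F$. The tensors with $\BR\leq r$ form the Zariski closure of those of
rank at most $r$. Border rank is subadditive, does not increase under
restriction, and satisfies $\BR\ang{q,n,n}\geq n^2$. For
$0\leq\kappa\leq1$, let
\[
\omega(\kappa)=\inf\left\{\tau : R\ang{\lceil n^\kappa\rceil,n,n}
=\GO{n^\tau}\right\},
\]
so that $\omega(0)=2$ and $\omega(1)=\omega$. We use the following
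standard facts~\cite{BCS97,LR83}. The function $\omega(\kappa)$ is
non-decreasing, convex and $1$-Lipschitz. It is unchanged by permuting
the three dimensions or extending the field. Finally, by tensor powers
and Bini's conversion of border rank into rank,
\begin{equation}\label{eq:bini}
\BR\ang{q,n,n}\geq n^{\omega(\log_n q)}\qquad(1\leq q\leq n,\ n\geq2).
\end{equation}

We also use Borel's fixed point theorem~\cite[Theorem 10.4]{Bor91}: over
an algebraically closed field, a connected solvable linear algebraic
group acting on a non-empty projective variety has a fixed point.

\section{Known memory placements}\label{sec:known}
\subsection{One row at a time}\label{ssec:row}
Let $a$ be a row of length $k$ and let $B$ be a $k\times n$ matrix.
Compute the first $n-1$ entries of $aB$ in free cells. The last entry
can then be formed over $a$ itself, by $a_1\gets a_1b_{1n}$ followed by
$a_1\gets a_1+a_jb_{jn}$ for $j=2,\dots,k$. Thus $a$ is replaced by $aB$
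with $kn$ instructions and $n-1$ additional cells, and $B$ is only read.
Columns are treated in the same way. For square matrices, this performs
the update with $s=n-1$ in $\GO{n^3}$ instructions.

\subsection{Fast accumulation}\label{ssec:acc}
For $q\times q$ matrices with $q$ a power of two, the schedule of
Huss-Lederman et al.~\cite{HL96} performs $C\gets C+AB$ with
$6q^{\log_27}-4q^2$ arithmetic operations and fewer than $q^2$ temporary
cells, and only reads $A$ and $B$; see~\cite[Table 2]{BDPZ09}.

Dumas and Grenet~\cite[Theorem 3]{DG24} prove that a bilinear formula
with $r$ products can be accumulated into its output with no temporary
at all, the operands being restored. Their program has $r$ steps of the
form $c\gets c+ab$, and a number of in-place additions and scalings that
depends only on the formula. We need the following consequence.

\begin{lem}\label{lem:acc}
Let $\eps>0$ and $0\leq\kappa\leq1$. For any format bounded by
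$(n^\kappa,n,n)$ or by $(n,n,n^\kappa)$, the operation $C\gets C+AB$ can
be done with $\GO{n^{\omega(\kappa)+\eps}}$ elementary instructions and
no extra cell, restoring $A$ and $B$. The implied constant depends only
on $\eps$ and $\F$.
\end{lem}
\begin{proof}
By transposition it suffices to treat the first format. Fix $\kappa$,
and choose $b\geq2$ such that, with $a=\lceil b^\kappa\rceil$, the rank
$r$ of $\ang{a,b,b}$ is at most $b^{\omega(\kappa)+\eps/2}$. Let
$c_\ell$ be the largest cost of a format bounded by
$(a^\ell,b^\ell,b^\ell)$. Peel off fewer than $b$ indices in each
dimension to make the dimensions multiples of $a$, $b$ and $b$. The
classical algorithm accumulates the peeled terms in $\GO{b^{2\ell}}$
instructions. Apply the program of Dumas and Grenet to the blocks of
what remains. Then $c_\ell\leq rc_{\ell-1}+\GO{b^{2\ell}}$, and
$r\geq b^2$ gives $c_\ell=\GO{(\ell+1)r^\ell}$. Take
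$\ell=\lceil\log_bn\rceil$. As $\omega(\kappa)$ is Lipschitz, rounding
$\kappa$ up to a sufficiently fine finite grid makes the constant
independent of $\kappa$.
\end{proof}

\section{A pebble game on subspaces}\label{sec:game}
The pebble games of~\cite{HL96,BDPZ09} are played on the dependency
graph of a given formula. To cover all programs at once, we replace the
pebbled nodes by the span of the cell contents, truncated after degree
two. This truncation is the one Strassen used to eliminate
divisions~\cite{Str73}.

Let $V$ be the vector space of inputs. For a polynomial $f$ on $V$, let
$df$ be its linear part and $f_2$ its quadratic part, and set
\[
Hf(v,v')=f_2(v+v')-f_2(v)-f_2(v'),\qquad \jet f=(df,Hf).
\]
For linear forms $a$ and $b$, let $a\odot b$ be the bilinear form
$(v,v')\mapsto a(v)b(v')+b(v)a(v')$. The map $\jet$ is linear, vanishes
on constants, and satisfies in every characteristic
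\begin{equation}\label{eq:leibniz}
\jet(fg)=f(0)\jet g+g(0)\jet f+(0,\,df\odot dg).
\end{equation}

Consider a program with $T$ instructions and $s$ extra cells. Let $J_t$
be the span of the jets of all the cells after $t$ instructions, and let
$L_t$ be the span of their linear parts. Define
\[
K_t=\{v\in V: a(v)=0\text{ for all }a\in L_t\},\qquad
Q_t=\{H:(0,H)\in J_t\}.
\]
We think of $K_t$ as the directions of the input that have been
forgotten, and of $Q_t$ as the purely quadratic information in memory.
If instruction $i$ is a product $x\gets f_0+f_1f_2$, put $a_i=df_1$ and
$b_i=df_2$. Let $P(t,t')$ be the span of the forms $a_i\odot b_i$ over
the products with $t<i\leq t'$.

\begin{lem}\label{lem:rules}
Every program obeys the following rules.
\begin{enumerate}
\item $K_0=0$ and $Q_0=0$. For $t\geq1$, we have $K_{t-1}\subseteq K_t$
and $\dim K_t\leq\dim K_{t-1}+1$.
\item $\dim Q_t\leq s+\dim K_t$.
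\item For $t\leq t'$, we have $Q_{t'}\subseteq Q_t+P(t,t')$, and every
form in $P(t,t')$ vanishes on $K_t\times V$.
\end{enumerate}
\end{lem}
\begin{proof}
At the start the cells hold the coordinates of $V$ and zeros, so $K_0=0$
and $Q_0=0$. By~\eqref{eq:leibniz} and induction,
\[
J_{t'}\subseteq J_t+\bigl(\{0\}\times P(t,t')\bigr).
\]
Hence $L_{t'}\subseteq L_t$ and $Q_{t'}\subseteq Q_t+P(t,t')$. An
instruction changes one cell, so it lowers $\dim L_t$ by at most one.
For $i>t$, the forms $a_i$ and $b_i$ lie in $L_{i-1}\subseteq L_t$ and
therefore vanish on $K_t$. This proves rules 1 and 3. Rule 2 follows
from $\dim L_t+\dim Q_t=\dim J_t\leq\dim V+s$.
\end{proof}

Let $\cH$ be the span of the forms $Hf$, where $f$ ranges over the
outputs that are homogeneous of degree two. Then $\cH\subseteq Q_T$, and
rule 3 gives
\begin{equation}\label{eq:future}
\cH\subseteq Q_t+P(t,T)\qquad(0\leq t\leq T).
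\end{equation}
Let $\rho_t$ be the restriction of bilinear forms to $K_t\times V$, and
put
\[
r_t=\dim\rho_t(\cH),\qquad E_t=Q_t\cap\ker\rho_t.
\]
Applying $\rho_t$ to~\eqref{eq:future} gives
$\rho_t(\cH)\subseteq\rho_t(Q_t)$. Together with rule 2, this yields
\begin{equation}\label{eq:budget}
r_t+\dim E_t\leq s+\dim K_t.
\end{equation}
So the outputs that depend on forgotten directions already take up $r_t$
dimensions of $Q_t$. Only $E_t$ is left for advance work on the other
outputs.

We always append instructions that clear the cells not holding an
output. This adds neither products nor cells. Then $K_T=V$ for the
destructive product, and $K_T=\{(X,0)\}$ for the update. By rule 1,
$\dim K_t$ takes every integer value from $0$ to $\dim K_T$.

Now let $V=\F^{m\times k}\times\F^{k\times n}$, and let the quadratic
outputs be the entries of $AB$. As $(X,Y)$ ranges over $K_t$, let
$U_t\subseteq\F^m$ be the span of all the columns of the matrices $X$,
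and let $W_t\subseteq\F^n$ be the span of all the rows of the matrices
$Y$. Both spaces increase with $t$. Their dimensions are denoted by
$u_t$ and $w_t$. By definition,
\begin{equation}\label{eq:hull}
K_t\subseteq\widehat K_t=(U_t\otimes\F^k)\times(\F^k\otimes W_t),
\qquad\dim\widehat K_t=k(u_t+w_t).
\end{equation}
Write $\ang{M,Z}=\tr(M^\tp Z)$. The space $\cH$ consists of the forms
\[
H_M\bigl((X,Y),(A,B)\bigr)=\ang{M,XB+AY},\qquad M\in\F^{m\times n}.
\]

\begin{lem}\label{lem:rt}
We have $\rho_t(H_M)=0$ if and only if $M\in U_t^\perp\otimes
W_t^\perp$. Consequently $r_t=mn-(m-u_t)(n-w_t)$.
\end{lem}
\begin{proof}
The value of $H_M$ is $\ang{X^\tp M,B}+\ang{MY^\tp,A}$. It is zero for
all $(A,B)$ exactly when $X^\tp M=0$ and $MY^\tp=0$. This holds for all
$(X,Y)\in K_t$ exactly when the columns of $M$ are orthogonal to $U_t$
and its rows are orthogonal to $W_t$.
\end{proof}

\section{Minimal memory}\label{sec:memory}
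\subsection{Square and rectangular products}
Inequality~\eqref{eq:budget} determines the memory of the destructive
product in every format.

\begin{thm}\label{thm:memory}
Let $c=\min(m,n)$. The least total number of cells of a program for the
destructive product of format $(m,k,n)$ is
\[
\begin{cases}
mk+kn+c-1&\text{if }k\geq c,\\
mn+k^2+k-1&\text{if }k<c.
\end{cases}
\]
For $n\times n$ matrices, the destructive product and the update are
each possible if and only if $s\geq n-1$.
\end{thm}
\begin{proof}
We begin with the lower bounds. At a time when $\dim K_t=1$, we have
$u_t+w_t\geq1$, so $r_t\geq c$ by lemma~\ref{lem:rt}. Then
\eqref{eq:budget} gives $s\geq c-1$. This also applies to the update.

If $k<c$, let $t$ be the first time at which $m-u_t<k$ or $n-w_t<k$. It
exists because $u_T=m$, and it is not $0$. By symmetry, assume
$m-u_t\leq k-1$. The numbers $m'=m-u_{t-1}$ and $n'=n-w_{t-1}$ are both
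at least $k$. Lemma~\ref{lem:rt}, rule 1 and~\eqref{eq:hull} give
\[
r_t\geq mn-(k-1)n',\qquad\dim V-\dim K_t\geq k(m'+n')-1.
\]
By~\eqref{eq:budget}, the number of cells is at least the sum of these
two quantities, which is $mn+km'+n'-1\geq mn+k^2+k-1$.

For the upper bounds, suppose that $m'$ rows of $A$ and $n'$ columns of
$B$ remain, and that the entries of $AB$ outside the corresponding
$m'\times n'$ block are stored. This state occupies
\[
\varphi(m',n')=mn-m'n'+k(m'+n')=mn+k^2-(m'-k)(n'-k)
\]
cells. By section~\ref{ssec:row}, a row can be eliminated with $n'-1$
additional cells, and a column with $m'-1$. If $k\geq c$, say $c=n$, we
eliminate all the rows. This fits, since
$\varphi(m',n)\leq\varphi(m,n)=mk+kn$, and it leaves $B$ intact. If
$k<c$, we eliminate rows as long as $m'>k$, using
$\varphi(m',n)+n-1\leq mn+k^2+k-1$ cells. We then eliminate all the
columns, using $\varphi(k,n')+k-1=mn+k^2+k-1$ cells.
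\end{proof}

\subsection{The square of a matrix}
When the two factors share their storage, a buffer of linear size is no
longer enough.

\begin{thm}\label{thm:square}
For $n\geq2$, the least number of extra cells of a program for
$A\mapsto A^2$ on $n\times n$ matrices lies between $n^2/2-2n-1$ and
$n^2/2+2n$.
\end{thm}
\begin{proof}
For the upper bound, at stage $p$ we keep the entries $(i,j)$ of $A^2$
with $\min(i,j)\leq p$ and those of $A$ with $\max(i,j)>p$. They fill
$n^2+2p(n-p)\leq3n^2/2$ cells. Stage $p+1$ needs fewer than $2n$ new
entries of $A^2$, and these involve only entries of $A$ that were kept.

For the lower bound, we may take $\F$ algebraically closed. Here $\cH$
consists of the forms $(X,A)\mapsto\tr((MX+XM)A)$. Choose $t$ with
$\dim K_t=\lfloor n^2/4\rfloor+n+1$. Then $r_t=n^2-\dim\cM$, where
\[
\cM=\{M:MX+XM=0\text{ for all }X\in K_t\}.
\]
The pairs of anticommuting subspaces with the same dimensions as
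$(K_t,\cM)$ form a closed subset of a product of Grassmannians. This
subset is stable under conjugation by invertible diagonal matrices, so
it has a fixed point $(K',\cM')$. Each of $K'$ and $\cM'$ is then
spanned by diagonal matrices and by matrix units $e_{ij}$ with $i\ne j$.

Let $I_1$ and $I_2$ be the sets of row and column indices of the
off-diagonal units in $K'$. Then $|I_1||I_2|\geq\dim K'-n>n^2/4$. Since
$x(n-x)\leq n^2/4$ for all $x$, it follows that
$(n-|I_1|)(n-|I_2|)<n^2/4$. Two off-diagonal units $e_{ij}$ and $e_{jl}$
never anticommute. So an off-diagonal unit in $\cM'$ has its row index
outside $I_2$ and its column index outside $I_1$. Therefore
$\dim\cM<n^2/4+n$, and~\eqref{eq:budget} gives
$s\geq r_t-\dim K_t>n^2/2-2n-1$.
\end{proof}

\section{Lower bounds on the number of products}\label{sec:time}
From now on $m=k=n\geq2$. Let $\delta_t=n(u_t+w_t)-\dim K_t$ be the
codimension of $K_t$ in $\widehat K_t$. By lemma~\ref{lem:rt},
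inequality~\eqref{eq:budget} becomes
\begin{equation}\label{eq:slack}
\delta_t+\dim E_t\leq s+u_tw_t.
\end{equation}
While the right-hand side is small, the program must forget nearly whole
rows of $A$ and columns of $B$, up to changes of basis, and it can do
little in advance on the others. We cut the computation into phases, as
in the argument of Hong and Kung~\cite{HK81}, and show that each phase
has to perform a rectangular matrix product of its own.

\subsection{The cost of a phase}
A phase will yield a matrix product only on subspaces of small
codimension. The next lemma shows that this costs at most a constant
factor. The use of a Borel-fixed point to bound border rank follows
Landsberg and Micha{\l}ek~\cite{LM17}.

\begin{lem}\label{lem:robust}
Let $\cX\subseteq\F^{d\times a}$ and $\cM\subseteq\F^{d\times b}$ be
subspaces of codimensions at most $da/8$ and $db/8$. If the trilinear
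form $(X,B,M)\mapsto\ang{M,XB}$ on $\cX\times\F^{a\times b}\times\cM$
has border rank at most $r$, then
\[
\BR\ang{\lceil d/2\rceil,\lceil a/2\rceil,\lceil b/2\rceil}\leq r.
\]
\end{lem}
\begin{proof}
We may take $\F$ algebraically closed. Consider all pairs of subspaces,
of the same dimensions as $\cX$ and $\cM$, on which the form has border
rank at most $r$. They form a closed subset of a product of
Grassmannians. Indeed, on a standard chart the subspaces have bases that
depend regularly on the point, and so do the coefficients of the
restricted form.

Let $g$ be diagonal and let $h,h'$ be lower triangular, all invertible.
The substitution
\[
X\mapsto gXh,\qquad B\mapsto h^{-1}B(h'^\tp)^{-1},\qquad
M\mapsto g^{-1}Mh'
\]
preserves $\ang{M,XB}$. A connected solvable group thus acts on our
closed set, and we may replace $(\cX,\cM)$ by a fixed point.

Diagonal matrices act on the matrix units by distinct characters, so
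$\cX$ is now spanned by matrix units. Stability under $h$ shows that
$e_{ij}\in\cX$ implies $e_{ij'}\in\cX$ for $j'\leq j$. If $\cX$ misses
one of the first $\lceil a/2\rceil$ units of a row, it therefore misses
more than $a/2$ units of that row. This happens in at most $d/4$ rows.
Likewise, $\cM$ contains the first $\lceil b/2\rceil$ units of all but
at most $d/4$ rows. At least $\lceil d/2\rceil$ rows are good for both
spaces. Restricting to these rows and to the first columns gives the
required tensor.
\end{proof}

\begin{lem}\label{lem:phase}
Let $t<t'$ and $\Delta>0$ satisfy
\[
\dim E_t\leq\Delta,\qquad\delta_{t'}\leq\Delta,\qquad w_t\leq n/2,
\qquad d:=u_{t'}-u_t\geq16\Delta/n.
\]
Then the instructions $t+1,\dots,t'$ include at least
$\frac1{16}\BR\ang{\lceil d/2\rceil,n,n}$ products. The same holds with
$u$ and $w$ exchanged.
\end{lem}
\begin{proof}
We first choose coordinates. Let the columns of $\Phi\in\F^{n\times d}$
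be a basis of a complement of $U_t$ in $U_{t'}$. They are independent
modulo $U_t$, so there is $\Psi\in\F^{n\times d}$ with columns in
$U_t^\perp$ and $\Psi^\tp\Phi=I_d$. Put $b=n-w_t\geq n/2$. Let the rows
of $\Gamma\in\F^{b\times n}$ be a basis of $W_t^\perp$, and choose
$\Lambda\in\F^{b\times n}$ with $\Lambda\Gamma^\tp=I_b$. For
$X\in\F^{d\times n}$, $B\in\F^{n\times b}$ and $M\in\F^{d\times b}$,
write $v_X=(\Phi X,0)$ and $v'_B=(0,B\Lambda)$. Then
\begin{equation}\label{eq:coords}
H_{\Psi M\Gamma}(v_X,v'_B)=\ang{\Psi M\Gamma,\Phi XB\Lambda}=\ang{M,XB}.
\end{equation}

Next we define
\[
\cX=\{X:v_X\in K_{t'}\},\qquad
\cM=\{M:H_{\Psi M\Gamma}\in P(t,T)\}.
\]
Every $v_X$ lies in $\widehat K_{t'}$, so $\cX$ has codimension at most
$\delta_{t'}$. For any $M$, by~\eqref{eq:future} we can write
$H_{\Psi M\Gamma}=H+H'$ with $H\in Q_t$ and $H'\in P(t,T)$. The map
$\rho_t$ kills the left-hand side by lemma~\ref{lem:rt}, and it kills
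$H'$ by rule 3. Hence $H\in E_t$. So all the forms $H_{\Psi M\Gamma}$
lie in $E_t+P(t,T)$, and $\cM$ has codimension at most $\dim E_t$. Both
codimensions are at most $\Delta\leq dn/16\leq db/8$.

Let $\mu$ be the number of products $i$ with $t<i\leq t'$. Since
$P(t,T)=P(t,t')+P(t',T)$, there are linear forms $\gamma_i$ on $\cM$,
one for each of these products, such that
\[
H_{\Psi M\Gamma}-\sum_i\gamma_i(M)\,a_i\odot b_i\in P(t',T)
\qquad(M\in\cM).
\]
Evaluate this at $(v_X,v'_B)$ with $X\in\cX$. The forms of $P(t',T)$
vanish there because $v_X\in K_{t'}$. By~\eqref{eq:coords},
\[
\ang{M,XB}=\sum_i\gamma_i(M)
\bigl(a_i(v_X)\,b_i(v'_B)+b_i(v_X)\,a_i(v'_B)\bigr)
\]
on $\cX\times\F^{n\times b}\times\cM$. This form thus has rank at most
$2\mu$, and lemma~\ref{lem:robust} gives
$2\mu\geq\BR\ang{\lceil d/2\rceil,\lceil n/2\rceil,\lceil n/4\rceil}$.
Eight products of this format suffice for
$\ang{\lceil d/2\rceil,n,n}$, which proves the bound. The symmetry
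$(A,B)\mapsto(B^\tp,A^\tp)$ exchanges $u$ and $w$.
\end{proof}

\subsection{The number of phases}
For the update, the term $u_tw_t$ in~\eqref{eq:slack} is always zero.
For the destructive product, it stays below $s$ until about $\sqrt s$
rows and columns have been forgotten. A phase disposes of about $s/n$ of
them. This gives about $n^2/s$ phases in the first case and $n/\sqrt s$
in the second.

\begin{thm}\label{thm:lower}
Let $n-1\leq s\leq n^2$ and $q=\lceil s/n\rceil$. A program with $s$
extra cells and $\mu$ products satisfies
\begin{align*}
\mu&\geq\frac{n}{4224\sqrt s}\,\BR\ang{q,n,n}\geq\frac{n^3}{4224\sqrt s}
&&\text{for the destructive product,}\\
\mu&\geq\frac{n^2}{544\,s}\,\BR\ang{q,n,n}\geq\frac{n^4}{544\,s}
&&\text{for the update.}
\end{align*}
\end{thm}
\begin{proof}
By~\eqref{eq:future} at time $0$, we have $\cH\subseteq P(0,T)$.
Evaluating at $((A,0),(0,B))$ gives the classical bound
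\begin{equation}\label{eq:trivial}
2\mu\geq R\ang{n,n,n}\geq\BR\ang{q,n,n}.
\end{equation}
Set $x=n/(132\sqrt s)$ for the destructive product and $x=n^2/(17s)$ for
the update. We have to show that $\mu\geq\frac{x}{32}\BR\ang{q,n,n}$. If
$x<1$, this follows from~\eqref{eq:trivial}. Otherwise let
$G=\lfloor x\rfloor\geq x/2$. It suffices to find $G$ disjoint phases to
which lemma~\ref{lem:phase} applies with $\Delta\geq s$, since then
$\lceil d/2\rceil\geq q$.

\emph{The update.} Here $K_t\subseteq K_T=\{(X,0)\}$, so $w_t=0$ and
$\delta_t+\dim E_t\leq s$ at all times. As $17sG\leq n^2$, there are
times $t_0<\dots<t_G$ with $\dim K_{t_j}=17sj$. They satisfy
\[
17sj\leq nu_{t_j}\leq17sj+s.
\]
So $u$ increases by at least $16s/n$ from each $t_j$ to the next, and
lemma~\ref{lem:phase} applies with $\Delta=s$.

\emph{The destructive product.} Since $x\geq1$, we have $\sqrt s\leq
n/132$. As $66sG\leq n\sqrt s/2\leq n^2$, there are times
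$t_0<\dots<t_G$ with $\dim K_{t_j}=66sj$. Put $h_t=u_t+w_t\leq2n$, so
that $u_tw_t\leq h_t^2/4\leq nh_t/2$. For $t\leq t_G$,
inequality~\eqref{eq:slack} gives
\[
nh_t=\dim K_t+\delta_t\leq\frac{n\sqrt s}2+s+\frac{nh_t}2.
\]
Hence $h_t\leq\sqrt s+2s/n\leq2\sqrt s\leq n/2$. In particular
$u_tw_t\leq s$, and~\eqref{eq:slack} now gives $\delta_t+\dim
E_t\leq2s$. Therefore
\[
66sj\leq nh_{t_j}\leq66sj+2s.
\]
From each $t_j$ to the next, $h$ increases by at least $64s/n$, so one
of $u$ and $w$ increases by at least $32s/n$. Lemma~\ref{lem:phase}
applies with $\Delta=2s$.
\end{proof}

\subsection{Tests and divisions}\label{ssec:div}
The lower bounds extend in two directions. First, over an infinite
field, a division-free algorithm with zero tests and bounded running
time follows a single path on a non-empty Zariski-open set of inputs.
That path is a program in our sense, so
theorems~\ref{thm:memory} to~\ref{thm:lower} bound its worst case.

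Second, they hold for straight-line programs with divisions, provided
that no divisor vanishes on the zero input. The cells then hold power
series. For $h=g/f$, equation~\eqref{eq:leibniz} gives
\[
f(0)\jet h=\jet g-h(0)\jet f-(0,\,df\odot dh),
\]
and $dh$ is a combination of $df$ and $dg$. So lemma~\ref{lem:rules}
remains true when such a division is counted as a product.

Some restriction on divisions is necessary. The usual block recursions
for triangular products, triangular systems and $LU$ factorization
consist of accumulations on disjoint blocks and of scalar products and
quotients. By lemma~\ref{lem:acc}, they need no extra cell. If the
leading principal minors of $B$ are non-zero, we can factor $B=LU$,
perform $A\gets AL$ and $A\gets AU$, and undo the factorization. This is
an update in $\GO{n^{\omega+\eps}}$ operations with $s=0$. Strassen
proved that, over an infinite field, divisions do not reduce the
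multiplicative complexity of a set of quadratic forms~\cite{Str73}.
Theorem~\ref{thm:lower} shows that this fails by a polynomial factor
when only $\GO{n}$ extra cells are available.

\section{A matching algorithm}\label{sec:algo}
The term $u_tw_t$ in~\eqref{eq:slack} tells us where to find memory.
Eliminating $p$ rows of $A$ and $p$ columns of $B$ releases $2pn$ cells,
whereas the corresponding entries of the product fill only $2pn-p^2$.
The other $p^2$ cells can hold a buffer of $p^2/n$ rows, which makes the
next eliminations cheaper. The algorithm \texttt{IPMM} of~\cite{BDPZ09}
takes its workspace from a shrinking corner of the output; ours takes it
from a growing corner of an input.

\subsection{The algorithm}
Let $C$ be the product of the initial matrices. A subscript such as $>p$
denotes a range of indices, and $*$ denotes all indices. We say that the
arrays $A$ and $B$ are in \emph{state $p$} when:
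\begin{itemize}
\item $A_{\leq p,*}$ holds $C_{\leq p,*}$, and $B_{>p,\leq p}$ holds
$C_{>p,\leq p}$;
\item $A_{>p,*}$ and $B_{*,>p}$ have their initial values.
\end{itemize}
The corner $B_{\leq p,\leq p}$ is then free. Algorithm~\ref{alg:opmm}
goes from state $0$ to state $n$. When $s=n-1$, its first round has no
room for a full row in the buffer. In that round, we replace each row of
$A$ directly as in section~\ref{ssec:row}. The columns have
$n-p'\leq n-1$ entries and do fit in the extra cells.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $n\times n$ arrays $A$ and $B$, and $s$ extra cells,
$n-1\leq s\leq n^2$.
\Ensure The array $A$ holds the product.
\State $p\gets0$;\quad $p'\gets\bigl\lceil\sqrt{\max(s,n)}\,\bigr\rceil$;
\quad $q\gets\max(1,\lfloor s/n\rfloor)$
\State Place the buffer $Z$ in the extra cells.
\While{$p<n$}
\State Cut $\{p+1,\dots,p'\}$ into $\lceil(p'-p)/q\rceil$ intervals of
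length at most $q$.
\For{each interval $I$}
\State $Z\gets A_{I,*}B_{*,>p}$
\Comment{clear $Z$, then use lemma~\ref{lem:acc}}\label{line:row}
\State $A_{I,>p}\gets Z$;\quad $A_{I,\leq p}\gets B_{I,\leq p}$
\EndFor
\For{each interval $I$}
\State $Z\gets A_{>p',*}B_{*,I}$
\Comment{clear $Z$, then use lemma~\ref{lem:acc}}\label{line:col}
\State $B_{>p',I}\gets Z$
\EndFor
\State $p\gets p'$;\quad $p'\gets\min(2p,n)$;\quad
$q\gets\lfloor p^2/n\rfloor$
\State Place $Z$ in the corner $B_{\leq p,\leq p}$.
\EndWhile
\end{algorithmic}
\caption{Destructive product with a growing buffer}\label{alg:opmm}
\end{algorithm}

For $1\leq\sigma\leq2$, define
\[
e_{\mathrm d}(\sigma)=\max\left\{\omega,\ 1-\frac\sigma2+\omega(\sigma-1)\right\},
\qquad
e_{\mathrm u}(\sigma)=2-\sigma+\omega(\sigma-1).
\]

\begin{thm}\label{thm:upper}
Over every field, algorithm~\ref{alg:opmm} computes the destructive
product in $2n^2+s$ cells. For $s=n-1$, it takes $\GO{n^{5/2}}$
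elementary instructions. For $s=n^\sigma$ with $1\leq\sigma\leq2$ and
any $\eps>0$, it takes $\GO{n^{e_{\mathrm d}(\sigma)+\eps}}$. In the
latter memory, the update can be done with
$\GO{n^{e_{\mathrm u}(\sigma)+\eps}}$ elementary instructions.
\end{thm}
\begin{proof}
The buffer needs at most $qn$ cells. In the first round, either $qn\leq
s$ or we are in the case $s=n-1$ treated above. In later rounds
$p\geq\sqrt n$, so $q\geq1$ and $qn\leq p^2$. The buffer is disjoint
from the operands and from the stored entries of $C$, and each
accumulation restores its operands. Starting from state $p$, the first
loop therefore puts rows $p+1,\dots,p'$ of $C$ into $A$. The second loop
completes $C_{>p',\leq p'}$ in $B$, and overwrites a column of $B$ only
after its last use. This is state $p'$, so the algorithm is correct.

Copying and clearing cost $\GO{n^2}$ in total. A later round starting at
$p$ has $q\geq p^2/(2n)$ and $p'-p\leq p$, so it has $\GO{n/p}$
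intervals.

Let $s=n-1$. The first round consists of at most $2\lceil\sqrt n\rceil$
matrix-vector products. We perform them classically, in $\GO{n^{5/2}}$
instructions. For the later rounds, fix $\tau$ with $\omega<\tau<5/2$,
which is possible by~\cite{CW90}. Cut each product on
lines~\ref{line:row} and~\ref{line:col} into $\GO{(n/q)^2}$
accumulations of format at most $(q,q,q)$. By lemma~\ref{lem:acc}, each
costs $\GO{q^\tau}$. The round starting at $p$ thus costs
\[
\GO{\frac np\,n^2\left(\frac{p^2}{n}\right)^{\tau-2}}
=\GO{n^{5/2}\left(\frac{\sqrt n}{p}\right)^{5-2\tau}}.
\]
As $p$ doubles from $\lceil\sqrt n\rceil$, these costs decrease
geometrically and sum to $\GO{n^{5/2}}$.

Now let $s=n^\sigma\geq n$, and put
$f(\theta)=1-\theta+\omega(2\theta-1)$. The first round has
$\GO{n/\sqrt s}$ intervals of length at most $n^{\sigma-1}$, so it costs
$\GO{n^{f(\sigma/2)+\eps/2}}$ by lemma~\ref{lem:acc}. A later round
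starts at $p=n^\theta$ with $\sigma/2\leq\theta\leq1$. It has
$\GO{n^{1-\theta}}$ intervals of length at most $n^{2\theta-1}$, so it
costs $\GO{n^{f(\theta)+\eps/2}}$. Since $f$ is convex,
\[
f(\theta)\leq\max\{f(\sigma/2),f(1)\}=e_{\mathrm d}(\sigma).
\]
There are $\GO{\log n}$ rounds, which gives the stated bound.

For the update, run a single round with $p=0$ and $p'=n$. The second
loop does nothing, so $B$ keeps its value. The first loop has
$\GO{n^{2-\sigma}}$ intervals, each of cost
$\GO{n^{\omega(\sigma-1)+\eps}}$.
\end{proof}

\subsection{Strassen-Winograd's algorithm in minimal memory}
Since $\log_27>5/2$, theorem~\ref{thm:lower} leaves room for
Strassen-Winograd's exponent in the minimal memory. The constant can be
made explicit.

\begin{prop}\label{prop:winograd}
For $n$ a power of two, the destructive product can be computed in
$2n^2+n-1$ cells, using only classical and Strassen-Winograd products,
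with at most
\[
\frac{2592}{187}\,n^{\log_27}+\GO{n^{5/2}}
\]
arithmetic operations. The leading constant is less than $13.87$.
\end{prop}
\begin{proof}
Run algorithm~\ref{alg:opmm} with $s=n-1$, rounding the first value of
$p'$ up to a power of two. The first round still costs $\GO{n^{5/2}}$.
The later rounds have $p=n/2^i$ and $q=n/4^i$ for distinct integers
$i\geq1$. The free corner consists of $n/q$ blocks of size $q\times q$,
and $Z$ occupies at most $(n-p)/q$ of them. At least one block is left
for the temporaries of the schedule of~\cite{HL96} recalled in
section~\ref{ssec:acc}, which we use for all the block accumulations. A
round has
\[
\frac pq\cdot\frac nq\cdot\frac{(n-p)+(n-2p)}{q}=2\cdot32^i-3\cdot16^i
\]
of them, each costing at most $6q^{\log_27}=6n^{\log_27}/49^i$. Finally,
\[
6\sum_{i\geq1}\frac{2\cdot32^i-3\cdot16^i}{49^i}
=6\left(\frac{64}{17}-\frac{16}{11}\right)=\frac{2592}{187}.\qedhere
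\]
\end{proof}

\section{Conclusion}
When both inputs may be destroyed, the $3n^2$ cells of the in-place
schedules can be reduced to $2n^2+n-1$, and no division-free program
uses fewer. Strassen-Winograd's algorithm keeps its exponent in this
memory; for powers of two, our leading constant is below $13.87$,
against $6$ with $3n^2$ cells~\cite{BDPZ09}. Faster algorithms reach the
exponent $5/2$ and cannot go below it. If one input has to be restored,
the same memory forces cubic time. Table~\ref{tab:summary} gives the
whole tradeoff.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|l|}
\hline
Problem & Extra cells $s$ & Field & Complexity\\
\hline
$(A,B)\mapsto AB$ & $s<n-1$ & any & impossible\\
& $n-1\leq s=\GO{n}$ & any & $\Theta(n^{5/2})$\\
& $\lfloor n^\sigma\rfloor$, $1\leq\sigma\leq2$ & any &
$n^{\max\{\omega,\,1-\sigma/2+\omega(\sigma-1)\}+o(1)}$\\
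& $\lfloor n^\sigma\rfloor$, $1\leq\sigma\leq3/2$ & $\CC$ &
$n^{3-\sigma/2+o(1)}$\\
\hline
$(A,B)\mapsto(AB,B)$ & $s<n-1$ & any & impossible\\
& $n-1\leq s=\GO{n}$ & any & $\Theta(n^{3})$\\
& $\lfloor n^\sigma\rfloor$, $1\leq\sigma\leq2$ & any &
$n^{2-\sigma+\omega(\sigma-1)+o(1)}$\\
& $\lfloor n^\sigma\rfloor$, $1\leq\sigma\leq3/2$ & $\CC$ &
$n^{4-\sigma+o(1)}$\\
\hline
\end{tabular}
\caption{Optimal division-free programs for $n\times n$ matrices in
$2n^2+s$ cells}\label{tab:summary}
\end{table}

\begin{thm}\label{thm:table}
For the programs of section~\ref{sec:model} and fixed $\sigma$, each
entry of table~\ref{tab:summary} gives both the least number of products
and the least number of elementary instructions.
\end{thm}
\begin{proof}
The first of these numbers is at most the second, so it suffices to
bound the first from below and the second from above. The case $s<n-1$
is theorem~\ref{thm:memory}. For $n-1\leq s=\GO{n}$, the lower bounds
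are in theorem~\ref{thm:lower}, and the upper bounds are in
theorem~\ref{thm:upper} and section~\ref{ssec:row}.

Let $s=\lfloor n^\sigma\rfloor$. By~\eqref{eq:bini} and the continuity
of $\omega(\kappa)$, theorem~\ref{thm:lower} gives the lower bounds
$1-\sigma/2+\omega(\sigma-1)$ and $2-\sigma+\omega(\sigma-1)$ on the two
exponents. Inequalities~\eqref{eq:trivial} and~\eqref{eq:bini} give the
lower bound $\omega$. Theorem~\ref{thm:upper} matches them.

Over $\CC$, it is known that $\omega\leq9/4$~\cite{OAI26} and that
$\omega(\kappa)=2$ for $\kappa\leq1/2$ (\cite[Corollary 1.2]{Uzn26}, see
also~\cite{ABZ26,Li26}). For $\sigma\leq3/2$, we therefore have
$\omega(\sigma-1)=2$ and $3-\sigma/2\geq9/4\geq\omega$. This gives the
two remaining entries.
\end{proof}

For example, over $\CC$ the destructive product has exponent exactly
$9/4$ with $n^{3/2}$ extra cells, and a larger exponent with $n^\sigma$
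extra cells for every $1\leq\sigma<3/2$. Any division-free algorithm of
exponent less than $9/4$ would need polynomially more than $n^{3/2}$
extra cells, even if it destroys both inputs.

\begin{thebibliography}{99}

\bibitem{Abr91}
K.~Abrahamson.
\newblock Time-space tradeoffs for algebraic problems on general
sequential machines.
\newblock {\em Journal of Computer and System Sciences},
43(2):269--289, 1991.

\bibitem{ABZ26}
A.~Amanov, M.~van~den Berg, and J.~Zuiddam.
\newblock Multiplying matrices via polynomials: exposition and barriers.
\newblock arXiv:2610.30054, 2026.

\bibitem{Bor91}
A.~Borel.
\newblock {\em Linear Algebraic Groups}.
\newblock Springer, second edition, 1991.

\bibitem{BDPZ09}
B.~Boyer, J.-G. Dumas, C.~Pernet, and W.~Zhou.
\newblock Memory efficient scheduling of {Strassen-Winograd}'s matrix
multiplication algorithm.
\newblock In {\em ISSAC 2009}, pages 55--62. arXiv:0707.2347.

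\bibitem{BCS97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\newblock {\em Algebraic Complexity Theory}.
\newblock Springer, 1997.

\bibitem{CGMPS25}
J.~Cook, S.~Ghentiyala, I.~Mertz, E.~Pyne, and N.~Sheffield.
\newblock The structure of in-place space-bounded computation.
\newblock arXiv:2510.12005, 2025.

\bibitem{CW90}
D.~Coppersmith and S.~Winograd.
\newblock Matrix multiplication via arithmetic progressions.
\newblock {\em Journal of Symbolic Computation}, 9(3):251--280, 1990.

\bibitem{Dou94}
C.~C. Douglas, M.~Heroux, G.~Slishman, and R.~M. Smith.
\newblock {GEMMW}: A portable level~3 {BLAS} {Winograd} variant of
{Strassen}'s matrix-matrix multiply algorithm.
\newblock {\em Journal of Computational Physics}, 110:1--10, 1994.

\bibitem{DG24}
J.-G. Dumas and B.~Grenet.
\newblock In-place accumulation of fast multiplication formulae.
\newblock In {\em ISSAC 2024}. arXiv:2307.12712.

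\bibitem{HK81}
J.-W. Hong and H.~T. Kung.
\newblock {I/O} complexity: the red-blue pebble game.
\newblock In {\em STOC 1981}, pages 326--333.

\bibitem{HL96}
S.~Huss-Lederman, E.~M. Jacobson, J.~R. Johnson, A.~Tsao, and
T.~Turnbull.
\newblock {Strassen}'s algorithm for matrix multiplication: modeling,
analysis, and implementation.
\newblock Technical report, Center for Computing Sciences, 1996.

\bibitem{Kre76}
A.~Kreczmar.
\newblock On memory requirements of {Strassen}'s algorithms.
\newblock In {\em MFCS 1976}, volume~45 of {\em LNCS}, pages 404--407.

\bibitem{LM17}
J.~M. Landsberg and M.~Micha{\l}ek.
\newblock On the geometry of border rank decompositions for matrix
multiplication and other tensors with symmetry.
\newblock {\em SIAM Journal on Applied Algebra and Geometry},
1(1):2--19, 2017.

\bibitem{Forum}
LAPACK forum.
\newblock Inplace matrix multiplication in {BLAS} level 3.
\newblock Discussion thread, \url{icl.utk.edu/lapack-forum}, January
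2017.

\bibitem{Li26}
B.~Li.
\newblock Semidirect sums of tensors and the matrix multiplication
exponent.
\newblock arXiv:2611.04175, 2026.

\bibitem{LR83}
G.~Lotti and F.~Romani.
\newblock On the asymptotic complexity of rectangular matrix
multiplication.
\newblock {\em Theoretical Computer Science}, 23:171--185, 1983.

\bibitem{MSW26}
A.~Morrison Orozco, N.~Sheffield, and R.~Williams.
\newblock Computing faster with a full memory: catalytic algorithms
break time-space lower bounds.
\newblock arXiv:2610.24377, 2026.

\bibitem{OAI26}
OpenAI.
\newblock An upper bound of 9/4 for the matrix multiplication exponent.
\newblock Preprint, \url{github.com/openai/math}, October 2026.

\bibitem{Str69}
V.~Strassen.
\newblock {Gaussian} elimination is not optimal.
\newblock {\em Numerische Mathematik}, 13:354--356, 1969.

\bibitem{Str73}
V.~Strassen.
\newblock Vermeidung von {Divisionen}.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik},
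264:184--202, 1973.

\bibitem{Uzn26}
P.~Uzna\'nski.
\newblock Rectangular matrix multiplication from polynomial products.
\newblock arXiv:2610.10494, 2026.

\bibitem{Win71}
S.~Winograd.
\newblock On multiplication of $2\times2$ matrices.
\newblock {\em Linear Algebra and its Applications}, 4:381--388, 1971.

\end{thebibliography}
\end{document}
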